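\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\normal}{\mathrm{normal}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{REG Beyond the Euclidean Norm: A Sharp Condition-Number Threshold for Non-Chattering Runs on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The REG optimizer divides each row of its momentum matrix by its $\ell_p$-norm, rescales the result to a fixed root mean square, and applies decoupled weight decay. Its authors motivate $p=1$ and $p=\infty$ by matrix equilibration, observe that $p=2$ trains best, and leave the convergence of the full algorithm open. We determine how far a convergence theorem can go on strongly convex quadratics with exact gradients, for runs whose momentum rows stay away from zero. For $m\times n$ weights with $4\le m\le n$, the answer is a critical condition number $\kappa_*(p,n)$. Below it, every such run with small, non-summable steps converges. Above it, there is a quadratic on which an open set of initializations produces such runs that oscillate forever. The oscillation does not vanish with the learning rate or the momentum. The threshold is infinite for $p=2$, equals $(\sqrt n+1)/(\sqrt n-1)$ for $p\in\{1,\infty\}$, and is $1+\Theta(n^{-|1/2-1/p|})$ for each fixed $p\ne2$.
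\end{abstract}

\section{Introduction}

Row normalization is an inexpensive alternative to the orthogonalization in Muon \citep{jordan}. The REG optimizer of \citet{reg} allows any $\ell_p$-norm for this purpose and combines it with root-mean-square (RMS) rescaling and weight decay. That paper leaves two questions. Its convergence analysis covers a simplified method without rescaling or weight decay, and it lists the full algorithm as an open problem. It also reports a gap between theory and experiment: classical equilibration results favor $p=1$ or $p=\infty$, while its experiments favor $p=2$.

The two questions are connected. Changing $p$ leaves the direction of each row of the update unchanged, so the choice may appear harmless. For $p\neq2$, however, the length of a row depends on its direction. Under weight decay, these lengths set the sizes toward which the weight rows relax. A rotation of the gradient therefore changes the sizes of the weights, and the Hessian can turn that change into a further rotation.

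In this paper, we find the exact condition number at which this feedback can sustain an oscillation on a quadratic loss. We separate it from the familiar chattering of normalized methods near a zero row, where normalization is discontinuous. Call a run \emph{non-chattering} if its momentum rows eventually stay longer than a suitable multiple of the step size. With exact gradients and small, non-summable steps, we prove the following.
\begin{itemize}
\item \textbf{Counterexamples for every $p\ne2$.} For $4\le m\le n$ and any $\kappa>\kappa_*(p,n)$, we construct a quadratic of condition number at most $\kappa$ on which an open set of initializations gives non-chattering runs that never converge (Theorem~\ref{thm:cycle}). For $p\in\{1,\infty\}$ and $n=896$, the hidden size in the pretraining experiment of \citet{reg}, condition number $1.07$ suffices.
\item \textbf{A matching convergence theorem.} On every quadratic of condition number below $\kappa_*(p,n)$, every non-chattering run converges to a unique fixed point. The convergence is linear for constant steps (Theorem~\ref{thm:conv}).
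\item \textbf{A geometric inequality.} The Lipschitz constant of the Euclidean norm along chords of the $\ell_p$-sphere is no larger than along its tangents (Theorem~\ref{thm:lip}). This is why a local instability and a global convergence argument meet at the same constant.
\end{itemize}

\section{Related Work}

\paragraph{Row-Normalized Optimizers}
For $p=2$, the REG update is the gradient of a convex function of the momentum, namely a multiple of the sum of its row norms. It then belongs to the Lion-$\mathcal K$ family of \citet{lionk} and to the Frank--Wolfe framework of \citet{scion}, in which weight decay enforces a norm constraint. \citet{rmnp} prove nonconvex rates for Euclidean row normalization. We claim no novelty for the good behavior of $p=2$. The $\ell_p$ row updates of \citet{moga} use the gradient of the $\ell_p$-norm, whereas REG divides by that norm. For $p\ne2$ and $m\ge2$, the REG update is not a gradient, so these frameworks do not apply. \citet{puzzle} prove that row normalization can slow Muon by a dimension factor. Their lower bound concerns iteration complexity without weight decay.

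\paragraph{Non-Convergence}
Cycles are known for the heavy-ball method \citep{lessard} and for Adam \citep{bock} at particular step sizes. Muon fails to converge with fixed steps on quadratics \citep{gonon}, and it can fail on nonsmooth convex functions \citep{parshakova}. Closest in spirit is the work of \citet{wang}, who give a non-convergent example for continuous-time AdamW using a convex quartic and a designed second-moment field. Our examples are deterministic quadratics, and their condition number is optimal among non-chattering examples. We know of no earlier threshold of this kind for REG.

\paragraph{Tools}
The relation between angles and condition numbers underlying (\ref{eq:sector}) is that of Wielandt's inequality \citep{horn}. Pairing a sector inequality with a convex potential is standard in absolute stability theory \citep{khalil}, and a related potential appears in \citet{lionk}. The proof of Theorem~\ref{thm:lip} uses a mean of \citet{stolarsky}. The cycles come from the Hopf bifurcation theorem \citep{hkw}.

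\section{Algorithm}

\subsection{The Full Optimizer}

Let $2\le m\le n$ and $p\in[1,\infty]$. Tall matrices are handled by transposition. We write $M_i$ for the $i$-th row of $M\in\R^{m\times n}$ and $\norm\cdot$ for the Euclidean or Frobenius norm. If $M$ has no zero row, let $\normal(M;p)$ have rows $M_i/\norm{M_i}_p$, and put
\[
U(M)=\sqrt m\,\frac{\normal(M;p)}{\norm{\normal(M;p)}},\qquad r(M)=\big(\norm{U(M)_1},\dots,\norm{U(M)_m}\big).
\]
The full optimizer \citep[equation~5]{reg}, with target RMS $\rho>0$, weight decay $\lambda>0$, momentum $\mu\in[0,1)$ and $M_0=0$, is
\[
M_{k+1}=\mu M_k+(1-\mu)\nabla f(W_k),\qquad
W_{k+1}=W_k-\alpha_k\big(\rho\sqrt n\,U(M_{k+1})+\lambda W_k\big).
\]
We measure $W$ in units of $\rho\sqrt n/\lambda$ and rename $\lambda\alpha_k$ as $\alpha_k$. This preserves the condition number of $f$. Since $U$ is invariant under positive scaling, we may also divide $M_k$ by $1-\mu^k$ for $k\geq1$. With $G_k=\nabla f(W_k)$, the same algorithm becomes
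\begin{equation}\label{eq:reg}
M_{k+1}=\mu_kM_k+(1-\mu_k)G_k,\qquad
W_{k+1}=W_k-\alpha_k\big(U(M_{k+1})+W_k\big),
\end{equation}
where $\mu_k=(\mu-\mu^{k+1})/(1-\mu^{k+1})\in[0,\mu]$. As $\mu_0=0$, we set $M_0=G_0$ in (\ref{eq:reg}). All statements below refer to this form and hence cover every $\rho,\lambda>0$.

A \emph{run} is a sequence satisfying (\ref{eq:reg}) in which no $M_{k+1}$ has a zero row. A \emph{fixed point} is a matrix $W^*$ such that $\nabla f(W^*)$ has no zero row and $W^*=-U(\nabla f(W^*))$.

\subsection{The Critical Condition Number}

Define $c=c(p,n)\in(0,1]$, $s=s(p,n)$ and $\kappa_*$ by
\begin{equation}\label{eq:c}
\frac1{c^2}=\sup_{w}\Big(\sum_{j=1}^nw_j^{2/p}\Big)\Big(\sum_{j=1}^nw_j^{2-2/p}\Big),\qquad
s=\sqrt{1-c^2},\qquad \kappa_*(p,n)=\frac{1+c}{1-c},
\end{equation}
where $w$ ranges over strictly positive probability vectors.

To interpret $c$, let $p<\infty$ and let $u$ have positive entries with $\norm u_p=1$. The normal to the $\ell_p$-sphere at $u$ is $(u_j^{p-1})_j$. For $w_j=u_j^p$, the product in (\ref{eq:c}) is the inverse squared cosine of the angle between $u$ and this normal. Thus $c$ is the infimum of these cosines, and by homogeneity
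\begin{equation}\label{eq:tangent}
|\ip uz|\le s\norm u\norm z\qquad\text{whenever $u>0$ and }\textstyle\sum_ju_j^{p-1}z_j=0.
\end{equation}

From (\ref{eq:c}) we get $c(2,n)=1$ and $c(1,n)=c(\infty,n)=n^{-1/2}$. In general, with $e=|1/2-1/p|$,
\begin{equation}\label{eq:cbounds}
n^{-e}\le c(p,n)\le2(n-1)^{-e}.
\end{equation}
Indeed, the two exponents in (\ref{eq:c}) are $1\pm2e$, so the two sums are at most $1$ and $n^{2e}$. The other bound follows by taking $w_1=1/2$ and all other entries equal. Hence $\kappa_*=1+\Theta(n^{-e})$ as $n\to\infty$ for fixed $p\ne2$.

\subsection{Row Lengths of the Update}

The next theorem extends (\ref{eq:tangent}) from tangents to chords and shows that RMS rescaling preserves the constant.

\begin{theorem}\label{thm:lip}
Let $p\in[1,\infty]$ and $s=s(p,n)$.

(a) If $v,v'\in\R^n$ and $\norm v_p=\norm{v'}_p$, then $\big|\norm v-\norm{v'}\big|\le s\norm{v-v'}$.

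(b) If $M,M'$ have no zero row, then $\norm{r(M)-r(M')}\le s\norm{U(M)-U(M')}$.
\end{theorem}

\begin{proof}
(a) The case $p=2$ is trivial. The case $p=\infty$ follows from the finite cases by rescaling the vectors and letting $p\to\infty$, since $s(p,n)\le s(\infty,n)$ by (\ref{eq:cbounds}). So let $p\notin\{2,\infty\}$. Taking absolute values does not increase $\norm{v-v'}$, so by continuity we may assume that all entries are positive. Write $v_j=a_j(1+t_j)$ and $v_j'=a_j(1-t_j)$ with $a_j>0$ and $|t_j|<1$. Define the positive even function $S$ by
\[
S(t)^{p-2}=\frac12\int_{-1}^1(1+tx)^{p-1}\,dx=\frac{(1+t)^p-(1-t)^p}{2pt}.
\]
Put $u_j=a_jS(t_j)$ and $z_j=2a_jt_j/S(t_j)$. Then $u_j^{p-1}z_j=(v_j^p-(v_j')^p)/p$ and $u_jz_j=(v_j^2-(v_j')^2)/2$. Therefore (\ref{eq:tangent}) gives
\begin{equation}\label{eq:sq}
\tfrac12\big|\norm v^2-\norm{v'}^2\big|\le s\norm u\norm z.
\end{equation}
Both $S(t)$ and $t/S(t)$ are nondecreasing on $[0,1)$. For the first, $x^{p-1}$ is convex if $p>2$ and concave if $p<2$, and $1/(p-2)$ has the matching sign. For the second, $(S(t)/t)^{p-2}$ is the average of $x^{(p-2)/2}$ over $[(1/t-1)^2,(1/t+1)^2]$, and both endpoints decrease in $t$. Chebyshev's sum inequality with weights $a_j^2$ now yields
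\[
\norm u^2\norm z^2\le\Big(\sum_ja_j^2\Big)\Big(\sum_j4a_j^2t_j^2\Big)=\tfrac14\norm{v+v'}^2\norm{v-v'}^2.
\]
Insert this into (\ref{eq:sq}) and use $\norm{v+v'}\le\norm v+\norm{v'}$.

(b) Write the rows of $\normal(M;p)$ as $\ell_iu_i$ with $\ell_i>0$ and $\norm{u_i}=1$, and use primes for $M'$. Since
$\norm{\ell_iu_i-\ell_i'u_i'}^2=(\ell_i-\ell_i')^2+\ell_i\ell_i'\norm{u_i-u_i'}^2$, part (a) gives
\[
c^2\norm{\ell-\ell'}^2\le s^2\sum_i\ell_i\ell_i'\norm{u_i-u_i'}^2.
\]
We have $r=\sqrt m\,\ell/\norm\ell$, so $\norm{r-r'}^2\le m\norm{\ell-\ell'}^2/(\norm\ell\norm{\ell'})$. Hence $c^2\norm{r-r'}^2\le s^2\sum_ir_ir_i'\norm{u_i-u_i'}^2$. Adding $s^2\norm{r-r'}^2$ to both sides proves the claim.
\end{proof}

\section{Theoretical Convergence Analysis}

Both results use the following assumptions. Their proofs are in Appendix~\ref{app}.

\begin{assumption}[Quadratic Loss]\label{as:f}
The function $f$ is quadratic with positive definite Hessian $H$. Its largest eigenvalue is $L$, and its condition number is $\kappa(f)$.
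\end{assumption}

\begin{assumption}[Step Sizes]\label{as:step}
The steps satisfy $0<\alpha_k\le\alpha\le1-\mu$ and $\sum_k\alpha_k=\infty$.
\end{assumption}

We begin below the threshold. The existence of a fixed point is part of the conclusion in (a), and the initialization there is arbitrary.

\begin{theorem}[Convergence Below the Threshold]\label{thm:conv}
Let Assumptions~\ref{as:f} and~\ref{as:step} hold with $\kappa(f)<\kappa_*(p,n)$. Put
\[
d=(1-s)\Big(c-\frac{\kappa(f)-1}{\kappa(f)+1}\Big)>0,\qquad K=\frac{64\sqrt m}{d(1-\mu)^2}.
\]

(a) Suppose that a run is non-chattering, in the sense that $\min_i\norm{(M_k)_i}\ge KL\alpha$ for all large $k$. Then there is exactly one fixed point $W^*$, and for a constant $C$ depending on the run,
\[
\norm{W_k-W^*}^2\le C\exp\Big(-\frac12\sum_{j<k}\alpha_j\Big).
\]

(b) If a fixed point exists, it has a neighborhood, independent of $\mu$ and the steps, from which the iteration is well defined and non-chattering for all sufficiently small $\alpha$.
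\end{theorem}

Some condition on the rows is needed even for $p=2$. For $f(W)=\frac12\norm W^2$ and $\mu=0$, we have $\ip{U(W)}{W}\ge0$. Every step then has length at least $\alpha_k\sqrt m$, so no run with constant steps converges.

Our main result shows that $\kappa_*$ cannot be increased, however large $K$ is taken and however small the steps are.

\begin{theorem}[Persistent Oscillation Above the Threshold]\label{thm:cycle}
Let $p\in[1,\infty]\setminus\{2\}$, $4\le m\le n$ and $\kappa>\kappa_*(p,n)$. There are a quadratic $f$ satisfying Assumption~\ref{as:f} with $\kappa(f)\le\kappa$, a nonempty open set $\mathcal O\subset\R^{m\times n}$, and constants $\delta,\alpha_*>0$ with the following property. For every $\mu\in[0,1)$, every $W_0\in\mathcal O$, and all steps satisfying Assumption~\ref{as:step} with $\alpha\le\alpha_*(1-\mu)$, the iteration is well defined, and for every $k$,
\[
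\min_i\norm{(M_k)_i}\ge\delta,\qquad
\norm{W_k+U(\nabla f(W_k))}\ge\delta,\qquad
\sup_{j,l\ge k}\norm{W_j-W_l}\ge\delta.
\]
\end{theorem}

The bound of \citet[Theorem~4]{reg} for the simplified method tends to zero with $\alpha$ and $\mu$. By Theorem~\ref{thm:cycle}, no general result for the full method with $p\neq2$ can confine the late iterates to a ball whose radius vanishes in this way. The example has a fixed point, but the iterates follow an attracting limit cycle of the small-step flow. Decaying the learning rate at a non-summable rate does not help, and neither does removing the momentum. Any random initialization with full support fails with positive probability.

By (\ref{eq:cbounds}), the threshold is smallest at $p=1$ and $p=\infty$, the two orders suggested by equilibration.

\section{Conclusion}

On quadratics with $4\le m\le n$, convergence of non-chattering REG runs is governed by the largest angle between a radius and a normal of the $\ell_p$-sphere. This angle vanishes only for $p=2$. For every other fixed order, the range of condition numbers on which convergence is guaranteed shrinks to $\{1\}$ as the width grows. This gives a theoretical reason to prefer the order that \citet{reg} selected empirically.

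\section*{Limitations}

We treat exact gradients and quadratic losses. We do not classify chattering runs or settle the boundary case $\kappa(f)=\kappa_*$, and the construction needs at least four rows. The constants $\delta$ and $\alpha_*$ come from a local bifurcation and are not quantified. We do not claim that these cycles cause the accuracy differences observed in language models.

\begin{thebibliography}{99}
\bibitem[Bock and Wei{\ss}(2022)]{bock} S.~Bock and M.~G. Wei{\ss}. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.
\bibitem[Chen et~al.(2024)]{lionk} L.~Chen, B.~Liu, K.~Liang, and Q.~Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. \emph{ICLR}, 2024.
\bibitem[Deng et~al.(2026)]{rmnp} S.~Deng et al. RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.
\bibitem[Gonon et~al.(2026)]{gonon} A.~Gonon, A.-A. Mu\c{s}at, and N.~Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
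\bibitem[Hassard et~al.(1981)]{hkw} B.~D. Hassard, N.~D. Kazarinoff, and Y.-H. Wan. \emph{Theory and Applications of Hopf Bifurcation}. Cambridge University Press, 1981.
\bibitem[Horn and Johnson(2012)]{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, 2nd edition. Cambridge University Press, 2012.
\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Khalil(2002)]{khalil} H.~K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.
\bibitem[Lessard et~al.(2016)]{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26:57--95, 2016.
\bibitem[Liu et~al.(2025)]{reg} Z.~Liu, H.~Wu, X.~Fu, S.~Liu, X.~Han, T.~Zhong, and M.~Yuan. REG: A regularization optimizer for robust training dynamics. arXiv:2510.03691, 2025.
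\bibitem[Parshakova et~al.(2026)]{parshakova} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
\bibitem[Pethick et~al.(2025)]{scion} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem[Stolarsky(1975)]{stolarsky} K.~B. Stolarsky. Generalizations of the logarithmic mean. \emph{Mathematics Magazine}, 48:87--92, 1975.
\bibitem[Wang and Ning(2026)]{wang} B.~Wang and N.~Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.
\bibitem[Xu et~al.(2026)]{moga} R.~Xu, J.~Li, and Y.~Lu. On the width scaling of neural optimizers under matrix operator norms I. arXiv:2603.09952, 2026.
\bibitem[Zhang and Lin(2026)]{puzzle} J.~Zhang and T.~Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
\end{thebibliography}

\appendix
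\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Multiplying $f$ by a positive constant does not change the iterates $W_k$. We may thus assume $\norm{H-I}_{\rm op}\le\vartheta:=(\kappa(f)-1)/(\kappa(f)+1)<c$. Then $1\le L\le2$. Fix $k_0$ such that all rows of $M_{k+1}$ have norm at least $K\alpha$ for $k\ge k_0$.

\medskip\noindent\textbf{Step 1. A Sector Inequality.}
We claim that
\begin{equation}\label{eq:sector}
\norm{x-y}\le s\norm y\quad\Longrightarrow\quad\ip x{Hy}\ge d\norm y^2.
\end{equation}
The hypothesis gives $2\ip xy\ge\norm x^2+c^2\norm y^2\ge2c\norm x\norm y$ and $\norm x\ge(1-s)\norm y$. Hence $\ip x{Hy}\ge(c-\vartheta)\norm x\norm y\ge d\norm y^2$. The same proof applies to finite sequences of matrices with a weighted sum of inner products.

\medskip\noindent\textbf{Step 2. A Lyapunov Inequality Around Any Reference Point.}
Fix any $W^\circ\in\R^{m\times n}$ and $r^\circ\in[0,\sqrt m]^m$. Let $G^\circ=\nabla f(W^\circ)$, choose unit vectors $u_i^\circ$ with $G_i^\circ=\norm{G_i^\circ}u_i^\circ$, and define
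\[
\Psi(G)=\sum_ir_i^\circ\big(\norm{G_i}-\ip{u_i^\circ}{G_i}\big)\ge0.
\]
Let $u_{k,i}$ be the unit vector along $(M_{k+1})_i$, and let $x_k$ have rows $r_i^\circ(u_{k,i}-u_i^\circ)$. Then $\Psi(G^\circ)=0$ and $\ip{x_k}G\le\Psi(G)$ for every $G$. Put
\[
w_k=W_k-W^\circ,\qquad y_k=U(M_{k+1})+W^\circ,\qquad D_k=G_k-M_k.
\]
By (\ref{eq:reg}),
\begin{align*}
w_{k+1}&=(1-\alpha_k)w_k-\alpha_ky_k,& G_{k+1}&=(1-\alpha_k)G_k+\alpha_kG^\circ-\alpha_kHy_k,\\
M_{k+1}&=G_k-\mu_kD_k,& D_{k+1}&=\mu_kD_k-\alpha_kH(w_k+y_k).
\end{align*}
For vectors $g$ and $v\ne0$, the inequality $2\norm g\norm v\le\norm g^2+\norm v^2$ gives
\[
\norm g\le\ip{v/\norm v}g+\frac{\norm{g-v}^2}{2\norm v}.
\]
Apply this to the rows of $G_{k+1}$ and $M_{k+1}$. For $k\ge k_0$ we obtain
\[
\Psi(G_{k+1})\le\ip{x_k}{G_{k+1}}+\frac{\sqrt m}{2K\alpha}\norm{D_{k+1}}^2
\le(1-\alpha_k)\Psi(G_k)-\alpha_k\ip{x_k}{Hy_k}+\frac{\sqrt m}{2K\alpha}\norm{D_{k+1}}^2.
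\]
Convexity of the square gives
\[
\norm{w_{k+1}}^2\le(1-\alpha_k)\norm{w_k}^2+\alpha_k\norm{y_k}^2,\qquad
\norm{D_{k+1}}^2\le\mu\norm{D_k}^2+\frac{8\alpha_k^2}{1-\mu}\big(\norm{w_k}^2+\norm{y_k}^2\big).
\]
Set $b=d(1-\mu)/64$ and
\[
V_k=\Psi(G_k)+\frac d2\norm{w_k}^2+\frac b\alpha\norm{D_k}^2.
\]
The number $b'=b+\sqrt m/(2K)=b(3-\mu)/2$ satisfies $\mu b'\le b(1+\mu)/2\le b(1-\alpha_k/2)$ and $8b'/(1-\mu)\le d/4$. Combining the three estimates gives
\begin{equation}\label{eq:lyap}
V_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)V_k-\alpha_k\Big(\ip{x_k}{Hy_k}-\frac{3d}4\norm{y_k}^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 3. Existence of a Fixed Point.}
For $N>k_0$, let $\pi_k$ be the probability weights proportional to $\alpha_k$ on $k_0\le k<N$. Write $r_k=r(M_{k+1})$ and choose
\[
W^\circ=-\sum_k\pi_kU(M_{k+1}),\qquad r^\circ=\sum_k\pi_kr_k.
\]
Then $\sum_k\pi_ky_k=0$. Let $\tilde x_k$ have rows $r_i^\circ u_{k,i}+W_i^\circ$. By Theorem~\ref{thm:lip}(b),
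\[
\sum_k\pi_k\norm{\tilde x_k-y_k}^2=\sum_k\pi_k\norm{r_k-r^\circ}^2
=\frac12\sum_{k,l}\pi_k\pi_l\norm{r_k-r_l}^2\le s^2\sum_k\pi_k\norm{y_k}^2.
\]
Since $x_k-\tilde x_k$ does not depend on $k$, Step 1 gives
\[
\sum_k\pi_k\ip{x_k}{Hy_k}=\sum_k\pi_k\ip{\tilde x_k}{Hy_k}\ge d\sum_k\pi_k\norm{y_k}^2.
\]
Summing (\ref{eq:lyap}) therefore yields
\[
\sum_{k=k_0}^{N-1}\alpha_k\Big(\frac12V_k+\frac d4\norm{y_k}^2\Big)\le V_{k_0}.
\]
The right side is bounded independently of $N$, because $\norm{W^\circ}\le\sqrt m$. Since $\sum\alpha_k=\infty$, there are indices $k=k(N)$ along which $D_k\to0$ and $W_k+U(M_{k+1})=w_k+y_k\to0$. Also $\norm{W_k}\le\max\{\norm{W_0},\sqrt m\}$. Along a subsequence, then, $W_k\to W^*$ and $M_{k+1}\to G^*:=\nabla f(W^*)$. The rows of $G^*$ have norm at least $K\alpha$, so $U$ is continuous there and $W^*$ is a fixed point.

\medskip\noindent\textbf{Step 4. Rate and Uniqueness.}
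Now choose $W^\circ=W^*$ and $r^\circ=r(G^*)$. Then $\norm{x_k-y_k}=\norm{r_k-r^\circ}\le s\norm{y_k}$ by Theorem~\ref{thm:lip}(b). Equations (\ref{eq:sector}) and (\ref{eq:lyap}) give $V_{k+1}\le(1-\alpha_k/2)V_k$, which proves the rate.

Let $W'$ be any fixed point, and form $x,y$ with $G'=\nabla f(W')$ in place of $M_{k+1}$. Then $y=W^*-W'$ and
\[
d\norm y^2\le\ip x{Hy}=\ip x{G^*}-\ip x{G'}\le\Psi(G^*)-\Psi(G')\le0.
\]
Thus $W'=W^*$.

\medskip\noindent\textbf{Step 5. Local Attraction.}
For (b), use the reference point of Step 4. As $D_0=0$, the value $V_0$ depends only on $W_0$ and tends to zero as $W_0\to W^*$. Since $\alpha/b\le64/d$,
\[
\norm{M_{k+1}-G^*}\le2\norm{w_k}+\norm{D_k}\le11\sqrt{V_k/d}.
\]
Let $g=\min_i\norm{G_i^*}$. If $11\sqrt{V_0/d}\le g/2$ and $KL\alpha\le g/2$, induction shows that all rows of $M_{k+1}$ have norm at least $g/2$ and that $V_{k+1}\le V_k$ for every $k$.
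\end{proof}

For Theorem~\ref{thm:cycle}, we use the following form of the Hopf bifurcation theorem \citep[Chapter~1]{hkw}.

\begin{theorem}[Hopf]\label{thm:hopf}
Let a vector field be analytic in the state and in a real parameter $\sigma$, with an equilibrium $G^*$ for all small $\sigma$. Suppose that a simple conjugate pair of eigenvalues crosses the imaginary axis at $\pm i\Omega\ne0$ when $\sigma=0$, with real part having positive derivative. Suppose that all other eigenvalues have negative real part. Then there is a family of nonconstant periodic solutions, indexed by a small amplitude $A>0$, with parameter $\sigma=\sigma_2A^2+O(A^3)$ and frequency $\Omega+O(A^2)$. As functions of the phase, these solutions are analytic in $A$ at $0$. They start at $G^*$, and their first-order term is a nonzero periodic solution of the linearization. If $\sigma_2>0$, the orbits are asymptotically stable for small $A$.
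\end{theorem}

The construction makes $\ip x{Hy}$ vanish to second order on one Fourier mode across the rows and adds a small rotation within that mode. Most of the work goes into showing that $\sigma_2>0$.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\textbf{Step 1. Choice of a Row Direction.}
We choose a Euclidean unit vector $e_a$ near which $\norm\cdot_p$ is analytic.

If $1<p<\infty$, the product in (\ref{eq:c}) has a maximizer on the closed simplex. One of its exponents is below $1$ and the other is above $1$. Moving a small mass $\epsilon$ to an empty coordinate raises one factor by much more than $\epsilon$ and changes the other by $O(\epsilon)$. Hence every maximizer $w$ is strictly positive, and $c<1$. Take $e_a$ proportional to $(w_j^{1/p})_j$.

If $p=1$, take $e_a$ positive and close to a coordinate vector. If $p=\infty$, take it close to $n^{-1/2}(1,\dots,1)$, with a unique largest entry. In these two cases, redefine $c$ as the cosine of the angle between $e_a$ and the normal at $e_a$, and put $s=\sqrt{1-c^2}$. This cosine can be made arbitrarily close to $n^{-1/2}$.

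In all cases we thus have $0<c<1$ and $(1+c)/(1-c)<\kappa$. Put $\tau=s/c$, and let $e_b\perp e_a$ be the unit vector for which the unit normal is $ce_a-se_b$. In the plane of $e_a,e_b$, the level curve of $\norm\cdot_p$ through $e_a$ is $X(q)e_a+qe_b$, where
\begin{equation}\label{eq:gamma}
X(q)=1+\tau q+\gamma_2q^2+\gamma_3q^3+O(q^4),\qquad\gamma_2\le0,\quad\gamma_3\le\frac{2\tau}{3c^2}.
\end{equation}
To verify the two inequalities, note that $\gamma_2=\gamma_3=0$ for $p\in\{1,\infty\}$. Otherwise, (\ref{eq:tangent}) applied to the point $(X,q)$ and the tangent $(X',1)$ gives $XX'+q\le\tau(X-qX')$. Expanding, we get
\[
(2\gamma_2+c^{-2})q+(3\gamma_3+4\tau\gamma_2)q^2+O(q^3)\le0
\]
for both signs of $q$. Thus $\gamma_2=-1/(2c^2)$ and $\gamma_3\le2\tau/(3c^2)$.

\medskip\noindent\textbf{Step 2. The Quadratic.}
Write a matrix as $(a,b,z)$, where $a,b\in\R^m$ and its $j$-th row is $a_je_a+b_je_b+z_j$ with $z_j\perp e_a,e_b$. Products and functions of vectors in $\R^m$ are entrywise, and a bar denotes the mean over $j$.

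Let $E\subset\R^m$ be spanned by $(\cos(2\pi j/m))_j$ and $(\sin(2\pi j/m))_j$. Let $\Pi$ be the orthogonal projection onto $E$, and put $\Pi^\perp=I-\Pi$. For a phase $\phi$, put $\psi_j=\phi+2\pi j/m$. Let $J$ be the skew-symmetric operator that vanishes on $E^\perp$ and satisfies $J\cos\psi=\sin\psi$ for all $\phi$. A product of two vectors of $E$ has only the frequencies $0$ and $\pm2$. Since $m\ge4$,
\begin{equation}\label{eq:orth}
\xi\xi'\in E^\perp\qquad\text{for all }\xi,\xi'\in E.
\end{equation}
For small $\omega>0$ and $\sigma\in\R$, define
\[
Q=\omega J-(\omega^2+\sigma)\Pi,\qquad B=-cs\Pi+\tau^{-1}Q,
\]
\[
H(a,b,z)=\big((1+c^2)a+B^\top b,\ Ba+s^2b,\ z\big).
\]
The operator $H$ is symmetric. At $\omega=\sigma=0$, its eigenvalues are $1\pm c$ on $E\times E$, and $1\pm c^2$ or $1$ elsewhere. So for small $\omega$ and $\sigma$ it is positive definite with condition number below $\kappa$. Let $U^*$ have all rows equal to $e_a$, put $G^*=\omega^2U^*$, and set
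\[
f(W)=\ip{G^*}{W+U^*}+\tfrac12\ip{W+U^*}{H(W+U^*)}.
\]
In the variable $G=\nabla f(W)$, the flow $\dot W=-W-U(\nabla f(W))$ reads
\begin{equation}\label{eq:flow}
\dot G=-(G-G^*)-Hy,\qquad y=U(G)-U^*.
\end{equation}

\medskip\noindent\textbf{Step 3. The Bifurcation.}
The derivative of $U$ at $G^*$ is $(a,b,z)\mapsto\omega^{-2}(\tau(b-\bar b),b,z)$. The linearization of (\ref{eq:flow}) is therefore block triangular. Its $a$-block is $-I$, and its $z$-block is $-(1+\omega^{-2})I$. Since $\tau B+s^2I=Q+s^2\Pi^\perp$, its $b$-block is
\[
\omega^{-2}(\sigma I-\omega J)\ \text{ on }E,\qquad-(1+s^2\omega^{-2})I\ \text{ on }E^\perp.
\]
Theorem~\ref{thm:hopf} applies with $\Omega=1/\omega$. The periodic solutions have $z=0$, because $\dot z_j=-(1+r(G)_j/\norm{G_j})z_j$.

\medskip\noindent\textbf{Step 4. Expansion of the Periodic Solutions.}
Below, constants in $O(A^k)$ may depend on $\omega$. Constants in $O(\omega^k)$ do not.

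Write $G=(a,b,0)$ and $y=(y^a,y^b,0)$. The rows of $U(G)$ are $\nu(X(q_j),q_j)$ for a common scalar $\nu$. Together with $\norm{U(G)}^2=m$, this gives
\begin{equation}\label{eq:constraint}
y^a=\nu X(y^b/\nu)-1,\qquad\overline{y^a}=-\tfrac12\overline{(y^a)^2+(y^b)^2}.
\end{equation}
Decompose exactly
\[
y^b=\xi+\eta,\qquad y^a=\tau\xi+\chi+\zeta,\qquad\xi,\chi\in E,\quad\eta,\zeta\in E^\perp.
\]
By Step 3, we can normalize the amplitude and phase so that $\xi=A\xi_1+O(A^2)$ with $\xi_1=\cos\psi$, while $\eta=A^2\eta_2+O(A^3)$. Equations (\ref{eq:gamma}), (\ref{eq:orth}) and (\ref{eq:constraint}) give $\nu=1+O(A^2)$, $\zeta=A^2\zeta_2+O(A^3)$, and
\begin{equation}\label{eq:zeta}
\zeta_2=\tau(\eta_2-\bar\eta_2)+\gamma_2\big(\xi_1^2-\tfrac12\big)-\frac1{4c^2},\qquad
\chi=A^3\Pi(2\gamma_2\xi_1\eta_2+\gamma_3\xi_1^3)+O(A^4).
\end{equation}
The definition of $H$ gives the exact identities
\begin{equation}\label{eq:Hy}
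(Hy)^a=\tau\xi+\tau^{-1}Q^\top\xi+(1+c^2)(\chi+\zeta),\qquad(Hy)^b=Q\xi+s^2\eta+B\chi.
\end{equation}
Write $a=\omega^2+Aa_1+A^2a_2+O(A^3)$. Rows of $G$ and $U(G)$ are parallel, so $b=ay^b/(1+y^a)$. Let $\mathcal D=1+\omega^{-1}\partial_\phi$. We compare powers of $A$ in (\ref{eq:flow}), taking first order in the $a$-equation and second order in the $E^\perp$ parts of both equations. With $Q$ evaluated at $\sigma=0$, this gives
\begin{align*}
\mathcal Da_1&=-\tau\xi_1-\tau^{-1}Q^\top\xi_1,\\
\mathcal D\big[\omega^2(\eta_2-\tau\xi_1^2)+a_1\xi_1\big]&=-s^2\eta_2,\\
\mathcal D\,\Pi^\perp a_2&=-(1+c^2)\zeta_2.
\end{align*}
The first equation shows $a_1\in E$, which was used with (\ref{eq:orth}) in the second. The operator $\mathcal D$ multiplies the $l$-th harmonic in $\phi$ by $1+il/\omega$. Solving in order, and using (\ref{eq:zeta}), we obtain the unique periodic solutions
\begin{equation}\label{eq:coeff}
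\begin{aligned}
a_1&=-\omega\tau\sin\psi+O(\omega^2),&\eta_2&=\frac\tau{s^2}\cos2\psi+O(\omega),\\
\zeta_2&=\Big(\frac1{c^2}+\frac{\gamma_2}2\Big)\cos2\psi-\frac1{4c^2}+O(\omega),\qquad&\Pi^\perp a_2&=\frac{1+c^2}{4c^2}+O(\omega).
\end{aligned}
\end{equation}
All four are trigonometric polynomials in $\psi$ of degree at most two, and the error bounds hold for their coefficients.

\medskip\noindent\textbf{Step 5. The Sign of $\sigma_2$.}
Let $\theta_j$ be the polar angle of $(a_j,b_j)$, and put $x^a=\cos\theta-1$ and $x^b=\sin\theta$. Let $\Av$ denote the average over the rows and over one period. The function $\sum_j(\norm{G_j}-a_j)$ has gradient $(x^a,x^b,0)$, and its time derivative averages to zero. By (\ref{eq:flow}),
\begin{equation}\label{eq:balance}
0=\underbrace{\Av[x^a(Hy)^a]}_{T_1}+\underbrace{\Av[x^b(Hy)^b]}_{T_2}
+\underbrace{\Av[(a/\cos\theta+\omega^2)(1-\cos\theta)]}_{T_3}.
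\end{equation}
Put $\beta=\eta-\tau\xi^2\in E^\perp$ and $\beta_2=\eta_2-\tau\xi_1^2$. From $\tan\theta=y^b/(1+y^a)$ we get
\[
x^a=-\tfrac12\xi^2-\xi\beta+O(A^4),\qquad x^b=\xi+\beta+O(A^3).
\]
The leading coefficients of these two remainders are polynomials in $\tau,\xi_1,\eta_2,\zeta_2$. They therefore stay bounded as $\omega\to0$. Also,
\[
a/\cos\theta+\omega^2=2\omega^2+(a-\omega^2)+\tfrac12\omega^2\xi^2+O(A^3).
\]
Substitute these expansions and (\ref{eq:Hy}) into (\ref{eq:balance}). Each cubic term pairs a vector of $E$ with a vector of $E^\perp$, by (\ref{eq:orth}), and so vanishes exactly. Each quartic term with a factor $Q$, $\omega^2$ or $a_1$ has coefficient $O(\omega)$. Finally, $\Av[\xi\,Q\xi]=-(\omega^2+\sigma)\Av\xi^2$. Up to errors $O(\omega)A^4+O(A^5)$, we are left with
\begin{align*}
T_1&=A^4\,\Av\big[-\tau\xi_1^2\beta_2-\tfrac12(1+c^2)\xi_1^2\zeta_2\big],\\
T_2&=-(\omega^2+\sigma)\Av\xi^2+A^4\,\Av\big[s^2\beta_2\eta_2-cs(2\gamma_2\xi_1^2\eta_2+\gamma_3\xi_1^4)\big],\\
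T_3&=\omega^2\,\Av\xi^2+\tfrac12A^4\,\Av\big[\xi_1^2\,\Pi^\perp a_2\big].
\end{align*}
We have $\Av\xi_1^2=\Av\cos^22\psi=\frac12$, $\Av\xi_1^4=\frac38$ and $\Av[\xi_1^2\cos2\psi]=\frac14$. By (\ref{eq:coeff}), the three displayed coefficients of $A^4$ are, up to $O(\omega)$,
\[
\frac{3\tau^2}8-\frac1{4c^2}-\frac{(1+c^2)(c^{-2}+\gamma_2)}{16},\qquad
\frac1{2c^2}-\frac{\tau^2}4-\frac{\gamma_2}2-\frac{3cs\gamma_3}8,\qquad
\frac{1+c^2}{16c^2}.
\]
Since $\sigma\Av\xi^2=\frac12\sigma_2A^4+O(A^5)$, equation (\ref{eq:balance}) gives
\[
\frac{\sigma_2}2=\frac{\tau^2}8+\frac1{4c^2}-\frac{9+c^2}{16}\gamma_2-\frac{3cs}8\gamma_3+O(\omega)
\ \ge\ \frac{\tau^2}8+\frac14+O(\omega).
\]
The inequality uses (\ref{eq:gamma}) and $c^{-2}=1+\tau^2$. Fix $\omega$ small enough that $\sigma_2>0$, and then fix $A$ small. This determines a quadratic $f$ with $\kappa(f)\le\kappa$ whose vector field $F(W)=-W-U(\nabla f(W))$ has a nonconstant, asymptotically stable periodic orbit $\Gamma$.

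\medskip\noindent\textbf{Step 6. From the Flow to the Algorithm.}
Choose a compact neighborhood $\mathcal N$ of $\Gamma$ near which $F$ is smooth and on which neither $F$ nor any row of $\nabla f$ vanishes. By asymptotic stability and continuous dependence on initial data, there are $\epsilon>0$ and $T>0$ such that every solution starting within distance $\epsilon$ of $\Gamma$
\begin{itemize}
\item stays in a fixed compact subset of the interior of $\mathcal N$;
\item is within $\epsilon/2$ of $\Gamma$ at all times $t\ge T$;
\item traces a set of diameter at least $\frac12\operatorname{diam}\Gamma$ during $[0,T]$.
\end{itemize}
Let $\mathcal O$ be the open $\epsilon$-neighborhood of $\Gamma$. In the rest of the proof, constants depend only on $f$, $\mathcal N$ and $T$.

While the iterates stay in $\mathcal N$, the lag $D_k=G_k-M_k$ satisfies $D_0=0$ and $\norm{D_{k+1}}\le\mu\norm{D_k}+C\alpha$. Hence $\norm{M_{k+1}-G_k}\le C\alpha/(1-\mu)\le C\alpha_*$. For small $\alpha_*$, the next step is therefore defined, and
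\[
W_{k+1}=W_k+\alpha_k\big(F(W_k)+O(\alpha_*)\big).
\]
Split the indices into consecutive blocks whose step sizes sum to a number in $[T,T+1]$. Suppose that a block starts in $\mathcal O$. By the discrete Gr\"onwall inequality, its iterates stay within $O(\alpha_*)$ of the solution with the same starting point. For small $\alpha_*$, the block thus stays in $\mathcal N$, ends in $\mathcal O$, and contains two iterates at distance at least $\frac14\operatorname{diam}\Gamma$. By induction, this holds for all of the infinitely many blocks, which proves the third bound. The first two follow, after decreasing $\delta$ and $\alpha_*$, from the choice of $\mathcal N$ and the bound on $\norm{M_{k+1}-G_k}$.
\end{proof}

\end{document}
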